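# Reasoning About Causal Diagrams Without Lazy Interventions Needs Exponentially Large Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Statistical Causality Language (StaCL) of Kawamoto, Sato and Suenaga has two modalities: the eager intervention, which is Pearl's do-operator, and the lazy intervention, which cuts the arrows leaving a variable. We prove exponential lower bounds on the cost of omitting the lazy one when reasoning must hold in all causal diagrams, including those with hidden variables. We construct valid formulas about $d$-separation under eager interventions on $O(n)$ variables. Any Hilbert-style derivation of them without lazy interventions needs a single non-structural axiom that mentions $2^n$ different interventions. In contrast, with lazy interventions, finitely many axiom schemas are complete for the causal predicates used in the do-calculus, and intervening lazily on one variable at a time suffices to derive our formulas. We also exhibit requirements with $O(n)$ atoms that can be restated without lazy interventions, but only with at least $2^n$ atoms.

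## 1 Introduction

A method of causal inference is correct only under requirements on the causal diagram. The diagram is rarely known in full, and it may contain variables that the analyst has never considered. It is therefore useful to reason from the requirements alone, by laws that hold in every diagram.

Kawamoto, Sato and Suenaga [7] introduced StaCL for this purpose. Its *causal predicates* describe the diagram, and its two modalities modify it. An *eager* intervention deletes the arrows into a variable, and a *lazy* intervention deletes the arrows out of it. They give finitely many axiom schemas, derive rules for Pearl's do-calculus [12] from them, and leave completeness open.

The eager operator is standard in causal logics, whereas the lazy one may look like a convenience for stating the second rule of the do-calculus. Indeed, it becomes definable if the diagrams are required to contain a copy of each variable [7, Appendix B.6]. We show that over arbitrary diagrams it cannot be removed at less than exponential cost, even for statements that do not mention it.

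**Contributions.** All results concern validity over all finite acyclic diagrams, which may contain variables that a formula does not mention.

- We give a finite, sound and complete axiomatization of the fragment of StaCL whose atoms are the three causal predicates of its do-calculus rules. A valid formula without lazy interventions has a derivation that intervenes lazily on only one variable at a time (Theorem 1).
- We prove that this one variable cannot be spared. Without lazy interventions, some valid formulas on $N$ variables need an axiom that mentions $2^{\Omega(N)}$ interventions (Theorem 2). This is optimal up to the constant in the exponent. It holds even if the derivation uses additional variables, the parent predicate and statements about probability distributions.
- We prove that lazy interventions are exponentially more succinct, even for requirements that eager interventions can express (Theorem 3).

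**Related Work.** Halpern [4] axiomatizes statements about the values of variables under interventions. His language has no predicate for $d$-separation.

For independence without interventions, Studený [15] proves that probabilistic conditional independence has no finite Horn characterization, and Geiger [3] gives Horn laws of $d$-separation of unbounded length. Li [10], addressing a conjecture in [11], shows that no set of clauses characterizes the independence models of DAGs, because they are not closed under hiding variables. Our lower bound does not follow from these results. It remains true when *every* valid law without interventions is taken as an axiom.

In causal discovery, independence tests within experiments can miss a confounder of two adjacent variables, while comparisons between experiments can reveal it [8, 18]. Ansanelli et al. [2] determine what can be distinguished by both observing and setting variables, which is the operation underlying lazy interventions and single-world intervention graphs [13]. These works concern distinguishing diagrams. Our bounds concern statements that eager interventions can already express.

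Several of our techniques have precedents. Our axioms remove one variable at a time, as do Warshall's algorithm [17] and the encoding of $d$-connection by Hyttinen et al. [6]. That encoding uses auxiliary propositions, whereas our axioms stay within StaCL. Refuting short axioms by a structure that is only locally realizable is the method of [15]. Hiding one exceptional input among exponentially many is a standard device in query learning [1], where small certificates of non-representability are studied in [5].

## 2 Illustrating Example

**Example 1 (An invisible order).** Consider covariates $u,v$ with $u\to v$, and outcomes $s,t$ that both have $u$ and $v$ as parents. Write $x\leftrightarrow y$ for a hidden common parent. We obtain two diagrams by adding
$$s\leftrightarrow u\leftrightarrow v\leftrightarrow t \qquad\text{or}\qquad s\leftrightarrow v\leftrightarrow u\leftrightarrow t .$$
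In both, $s$ and $t$ are $d$-connected given $\{u,v\}$, and an eager intervention on either covariate separates them. No $d$-separation statement about these four variables under eager interventions distinguishes the two diagrams (Proposition 2).

A lazy intervention does distinguish them. After we intervene eagerly on $v$ and lazily on $u$, the variables $u$ and $s$ are $d$-separated by $v$ only in the second diagram.

**Overview of the Construction.** In Example 1, eager interventions reveal a path of confounders but conceal its order. We combine $n$ such two-way choices. Whichever choices are made, they create an additional path from $s$ to $t$. This path is visible under just one set of intervened covariates, and the set depends on the choices. Hence it is a valid law that one of $2^n$ particular interventions reveals a path. An axiom that omits even one of these interventions cannot exclude that none does.

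## 3 Language and Derivations

**Formulas.** We recall what we need from [7]. A world generates finitely many variables, each by a randomized function of its parents. The parent relation is a DAG, called the *causal diagram*, and every finite DAG arises in this way. We treat tuples of variables as sets and write unions by juxtaposition, so that $Zv=Z\cup\{v\}$.

Formulas are built from atoms by Boolean connectives, eager operators $\lceil c/X\rceil$ and lazy operators $\lfloor c/X\rfloor$. The eager operator assigns the constants $c$ to $X$. The lazy operator leaves $X$ in place and passes $c$ to its children. As in [7, Appendix C], they act on the diagram by deleting the arrows into $X$ and out of $X$, respectively.

*Distribution atoms* are equalities between terms and predicates on distributions. Their truth depends only on the symbols in them and the random values of the variables in them. *Causal atoms* depend only on the diagram:

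- $\mathit{dsep}(X,Y,Z)$, for disjoint $X,Y,Z$: the set $Z$ $d$-separates each $x\in X$ from each $y\in Y$.
- $\mathit{nanc}(X,Y)$: no member of $X$ belongs to $Y$ or is an ancestor of a member of $Y$.
- $\mathit{allnanc}(X,Y,Z)$: the set $X$ consists of those members of $Y$ that are not proper ancestors of any member of $Z$.
- $\mathit{pa}(X,Y)$: the set $X$ is the set of all parents of members of $Y$, and $X\cap Y=\emptyset$.

A formula is *graphical* if it uses only $\mathit{dsep}$, $\mathit{nanc}$ and $\mathit{allnanc}$. The constants are then irrelevant, and we write $\lceil X\rceil$ and $\lfloor X\rfloor$, allowing any constants at each occurrence.

**Validity.** A formula is *valid* if it holds in every world in which its variables are defined. The supply of variables is infinite, so a world may have *hidden* variables, which the formula does not mention. In [7] the supply is an unspecified finite set. Our convention amounts to requiring soundness whatever its size.

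**Rank and Breadth.** The *lazy rank* of a formula is the largest number of variables intervened lazily above one occurrence of an atom. A formula is *eager* if it has no lazy operator.

In an eager formula, the operators above an occurrence of an atom compose to a partial assignment of constants, in which inner operators take priority. We call the atom together with this assignment a *prefixed atom*, and the domain of the assignment its *target*. The *breadth* of the formula is its number of distinct targets. The breadth is at most the number of occurrences of atoms.

**Derivations.** A derivation proceeds from axioms by modus ponens and necessitation, which infers $\Box\varphi$ from $\varphi$ for an intervention operator $\Box$. An *eager derivation* consists of eager formulas and may use any valid eager formulas as axioms.

An eager formula is *structural* if it is true under every assignment of truth values to prefixed atoms. Examples are tautologies and the laws of [7] for distributing, splitting, merging and repeating eager operators.

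The judgments of [7] carry a data generator $g$. When $g$ is arbitrary, we read $\vdash_{g\lceil c/X\rceil}\varphi$ as $\lceil c/X\rceil\varphi$, and necessitation takes the place of their rule for changing the generator.

## 4 Axioms for Causal Predicates

Let $x,y,v$ be distinct variables outside $Z$. We use the abbreviations
$$A(x,y):=\neg\mathit{nanc}(x,y),\qquad C(x,y|Z):=\neg\mathit{dsep}(x,y,Z),$$
$$B(x,y|Z):=\lfloor x\rfloor C(x,y|Z)\wedge\lfloor y\rfloor C(x,y|Z).$$
The system $\mathbf{AX}^{G}$ for graphical formulas has the propositional tautologies and the following schemas.

**Axioms for the operators**

- (S1) $\Box\neg\varphi\leftrightarrow\neg\Box\varphi$ and $\Box(\varphi\wedge\psi)\leftrightarrow(\Box\varphi\wedge\Box\psi)$.
- (S2) $\lceil X\rceil\lceil Y\rceil\varphi\leftrightarrow\lceil XY\rceil\varphi$ and $\lceil\emptyset\rceil\varphi\leftrightarrow\varphi$, the same two laws for lazy operators, and $\lceil X\rceil\lfloor Y\rfloor\varphi\leftrightarrow\lfloor Y\rfloor\lceil X\rceil\varphi$.

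**Axioms for tuples** (the sets are arbitrary, provided that the atoms are well formed)

- (T1) $\mathit{dsep}(X,Y,Z)\leftrightarrow\mathit{dsep}(Y,X,Z)$, $\ \mathit{dsep}(\emptyset,Y,Z)$, and $\mathit{dsep}(XX',Y,Z)\leftrightarrow\mathit{dsep}(X,Y,Z)\wedge\mathit{dsep}(X',Y,Z)$.
- (T2) $\mathit{nanc}(\emptyset,Y)$ and $\mathit{nanc}(XX',Y)\leftrightarrow\mathit{nanc}(X,Y)\wedge\mathit{nanc}(X',Y)$, the same two laws for the second argument, and $\neg\mathit{nanc}(x,x)$.
- (T3) $\mathit{allnanc}(\emptyset,\emptyset,Z)$; $\ \neg\mathit{allnanc}(X,Y,Z)$ if $X\not\subseteq Y$; and, for $y\notin XY$,
$$\mathit{allnanc}(Xy,Yy,Z)\leftrightarrow\mathit{allnanc}(X,Y,Z)\wedge\mathit{nanc}(y,Z\setminus y),$$
$$\mathit{allnanc}(X,Yy,Z)\leftrightarrow\mathit{allnanc}(X,Y,Z)\wedge\neg\mathit{nanc}(y,Z\setminus y).$$

**Axioms for ancestors**

- (A1) $\lceil X\rceil A(x,y)\to A(x,y)$, $\ A(x,v)\wedge A(v,y)\to A(x,y)$, and $\neg(A(x,y)\wedge A(y,x))$.
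- (A2) $\lceil x\rceil A(x,y)\leftrightarrow A(x,y)$ and $\neg\lceil y\rceil A(x,y)$.
- (A3) $\lfloor y\rfloor A(x,y)\leftrightarrow A(x,y)$, $\ \neg\lfloor x\rfloor A(x,y)$, and $\lfloor v\rfloor A(x,y)\leftrightarrow\lceil v\rceil A(x,y)$.
- (A4) $A(x,y)\leftrightarrow\lceil v\rceil A(x,y)\vee(\lceil y\rceil A(x,v)\wedge\lceil v\rceil A(v,y))$.

**Axioms for $d$-separation**

- (Lazy) $\lfloor v\rfloor C(x,y|Zv)\leftrightarrow C(x,y|Zv)$ and $\lfloor v\rfloor C(x,y|Z)\leftrightarrow\lceil v\rceil C(x,y|Zv)$.
- (Del) $\mathit{nanc}(v,Zxy)\to\big(C(x,y|Z)\leftrightarrow\lceil v\rceil C(x,y|Zv)\big)$.
- (Mor) $\neg\mathit{nanc}(v,Zxy)\to\big(C(x,y|Z)\leftrightarrow C(x,y|Zv)\vee(C(x,v|Zy)\wedge C(v,y|Zx))\big)$.
- (Col1) $C(x,y|Zv)\leftrightarrow\lceil v\rceil C(x,y|Zv)\vee\big(\lceil y\rceil\lfloor v\rfloor C(x,v|Zy)\wedge\lceil x\rceil\lfloor v\rfloor C(v,y|Zx)\big)$.
- (Col2) $\mathit{nanc}(v,Z)\to\Big(\lfloor y\rfloor C(x,y|Zv)\leftrightarrow\lceil v\rceil\lfloor y\rfloor C(x,y|Zv)\vee\big(\lceil y\rceil\lfloor v\rfloor C(x,v|Zy)\wedge\lceil x\rceil B(v,y|Zx)\big)\Big)$.
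- (E0) $\lceil Z\rceil\big(C(x,y|Z)\leftrightarrow\lfloor x\rfloor C(x,y|Z)\vee\lfloor y\rfloor C(x,y|Z)\big)$.
- (E1) $\lceil Z\rceil\big(\lfloor x\rfloor C(x,y|Z)\leftrightarrow A(y,x)\vee B(x,y|Z)\big)$.
- (E2) $\lceil Z\rceil\big(\lfloor xy\rfloor C(x,y|Z)\leftrightarrow B(x,y|Z)\big)$.
- (Iso) $\neg\lceil x\rceil\lfloor x\rfloor C(x,y|Z)$.

Apart from the tautologies, (S1) and (S2), each axiom has at most six occurrences of atoms.

**Theorem 1 (Completeness).** *A graphical formula is valid iff it is derivable in $\mathbf{AX}^G$. A valid graphical formula of lazy rank at most $1$ has a derivation in which every formula has lazy rank at most $1$.*

See Appendix A for the proof. We do not build on the system of [7] because one of its axioms needs correction. The axiom $\mathrm{Dsep_{EI}}$ states $\lceil Z\rceil\mathit{dsep}(X,Y,Z)\leftrightarrow\mathit{dsep}(X,Y,Z)$, and its left-to-right direction fails in the diagram $x\to z\leftarrow y$.

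## 5 Diagrams with a Hidden Path

We now build the diagrams for the lower bounds. The propositions of this section are proved in Appendix B.

**From Diagrams to Undirected Graphs.** Let $W=V\cup\{s,t\}$, where $s,t\notin V$. For an undirected graph $H$ on $W$, a set $S\subseteq V$ *links* $H$ if $s$ and $t$ are connected in the induced subgraph $H[S\cup\{s,t\}]$. We define the eager formulas
$$\mathit{link}(S):=\neg\lceil V\setminus S\rceil\mathit{dsep}(s,t,V),\qquad \mathit{min}(S):=\mathit{link}(S)\wedge\bigwedge_{v\in S}\neg\mathit{link}(S\setminus v).$$
For distinct $x,y\in W$, we also define the formula
$$E_W(x,y):=\lceil W\setminus xy\rceil B(x,y\,|\,W\setminus xy),$$
which has lazy rank $1$.

Given a diagram $G$ containing $W$, let $H(G)$ be the following undirected graph on $W$. Distinct $x,y$ are adjacent if $G$ has a collider-free walk between them whose inner nodes lie outside $W$ and which has an arrowhead at each end that lies in $V$.

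**Proposition 1 (Meaning of the formulas).** *In every diagram $G$ containing $W$, the formula $\mathit{link}(S)$ holds iff $S$ links $H(G)$. For $x,y\in V$, the formula $E_W(x,y)$ holds iff $xy$ is an edge of $H(G)$.*

Conversely, let $H$ be a graph on $W$ without isolated vertices. Fix a linear order on $V$, and place $s$ and $t$ above $V$, incomparable with each other. The diagram $G(H)$ has an arrow $x\to y$ whenever $x<y$. For each edge $xy$ of $H$, it also has a hidden variable with no parents and with children $x,y$. Any further variables mentioned by the formulas under discussion are added as isolated nodes. Then $H(G(H))=H$.

**Proposition 2 (What an eager intervention reveals).** *The truth in $G(H)$ of a prefixed causal atom with target $I$ depends on $H$ only through whether $V\setminus I$ links $H$.*

**The Hidden Path.** Fix $n\ge1$. The set $V_0$ consists of $l_0,r_0,e_0$ and the *levels*
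$$D_i=\{l_i^0,l_i^1,r_i^0,r_i^1,p_i^0,p_i^1,e_i\}\qquad(1\le i\le n).$$
For all $b,b'\in\{0,1\}$, the following are *public edges*:

- the left chain: $l_0l_1^b$, $\ l_i^bl_{i+1}^{b'}$ for $1\le i<n$, and $l_n^be_0$;
- the right chain: $r_0r_1^b$, $\ r_i^br_{i+1}^{b'}$ for $1\le i<n$, and $r_n^be_n$;
- within each level: $l_i^br_i^{1-b}$, $\ l_i^bp_i^{1-b}$, $\ r_i^bp_i^{1-b}$, $\ p_i^be_i$ and $p_i^0p_i^1$.

The pairs $e_{i-1}p_i^b$ are *secret*. The graph $K_\bot$ has only the public edges. For $a\in\{0,1\}^n$, the graph $K_a$ also has the $n$ secret edges $e_{i-1}p_i^{a_i}$. It contains the chordless path
$$l_0,\ l_1^{a_1},\dots,l_n^{a_n},\ e_0,\ p_1^{a_1},e_1,\dots,p_n^{a_n},e_n,\ r_n^{a_n},\dots,r_1^{a_1},\ r_0 ,$$
whose vertex set we denote by $N_a$. Note that $l_0$ and $r_0$ are not connected in $K_\bot[N_a]$.

**Proposition 3 (A single witness).** *Let $l_0,r_0\in S\subseteq V_0$. If $l_0$ and $r_0$ are connected in $K_a[S]$ but not in $K_\bot[S]$, then $S=N_a$.*

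**Probes.** We next add vertices that let a short eager formula specify this graph up to its secret pairs. The following pairs $(X,Y)$ are called *gaps*:

- $(D_i,\ D_{i+2}\cup\dots\cup D_n)$ for $1\le i\le n-2$;
- $(\{x\},\{y\})$ for each pair $xy$ in $V_0$ that is neither public nor secret, provided that $x,y$ lie in equal or consecutive levels or one of them is $l_0$, $r_0$ or $e_0$.

There are $O(n)$ gaps. Each side of a gap is connected in $K_\bot$, and no $K_a$ has an edge between the two sides. Every pair in $V_0$ that is neither public nor secret has its members on opposite sides of some gap.

For each gap, choose $x\in X$ and $y\in Y$, and add a new vertex $m$ with edges $xm$ and $my$ to all these graphs. These edges also count as public. Let $V_1$ be the enlarged vertex set.

A *probe* $P$ consists of a region $R_P\subseteq V_1$ and a chordless path in it, whose vertex set is $T_P$. We use four kinds:

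| Probe | Region | Path |
|---|---|---|
| the main probe $M$ | $V_0$ | $l_0,\ l_1^0,\ r_1^1,\ r_0$ |
| one for each public edge $xy$ | $\{x,y\}$ | $x,\ y$ |
| one for each gap $(X,Y)$ | $X\cup Y\cup\{m\}$ | $x,\ m,\ y$ |
| a choice probe for each $i$ | $\{e_{i-1},p_i^0,p_i^1\}$ | $e_{i-1},\ p_i^{a_i},\ p_i^{1-a_i}$ |

As in Example 1, the order of a choice probe's path depends on $a$, but its vertex set does not.

We extend $K_a$ by $s$, $t$ and two vertices $\alpha_P,\beta_P$ for each probe, with the following edges:

- $\alpha_P$ is adjacent to $s$ and to the first vertex of the path of $P$;
- $\beta_P$ is adjacent to $t$ and to the last vertex of that path;
- $\alpha_P$ and $\beta_P$ are adjacent to every vertex of $V_1\setminus R_P$;
- $\alpha_P$ is adjacent to $\beta_Q$ whenever $P\ne Q$.

Using all probes gives the graph $H_a^+$, for $a\in\{0,1\}^n$. Omitting the choice probes gives $H_a$, which is also defined for $a=\bot$. In either family, $W$ denotes the common vertex set and $V=W\setminus\{s,t\}$. We have $|W|=\Theta(n)$. For $S\subseteq V_1$, write $S^P=S\cup\{\alpha_P,\beta_P\}$.

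For the families $(H_a)$ and $(H_a^+)$ respectively, let $\Theta_n$ and $\Theta_n^+$ be the conjunction of:

- (a) $\mathit{min}(\{\alpha_P,\beta_Q\})$ for each probe $P$ and its successor $Q$ in a fixed cyclic order;
- (b) $\mathit{min}(T_P^P)$ for each probe $P$;
- (c) $\neg\mathit{link}((X\cup Y)^P)$ for each gap $(X,Y)$ and its probe $P$;
- (d) $\neg\mathit{link}((V_0\setminus l_0)^M)$ and $\neg\mathit{link}((V_0\setminus r_0)^M)$.

Both formulas have $O(n)$ atoms.

**Proposition 4 (The probes conceal the secret).** *In either family, for $c\in\{0,1\}^n$, the set $N_c^M$ links the graph with index $a$ iff $a=c$. Whether any other subset of $V$ links the graph is independent of the index. Each $G(H_a)$ satisfies $\Theta_n$, and each $G(H_a^+)$ satisfies $\Theta_n^+$.*

**Proposition 5 (Rigidity).** *Let $G$ be any diagram satisfying $\Theta_n$ or $\Theta_n^+$. For every $c\in\{0,1\}^n$, it satisfies*
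$$\mathit{link}(N_c^M)\leftrightarrow\bigwedge_{i=1}^n E_W(e_{i-1},p_i^{c_i}).$$
*In the case of $\Theta_n^+$, it also satisfies $E_W(e_{i-1},p_i^0)\vee E_W(e_{i-1},p_i^1)$ for every $i$.*

## 6 Lower Bounds for Eager Reasoning

**The Size of Axioms.** Consider the eager formula
$$\varphi_n:=\Theta_n^+\to\bigvee_{c\in\{0,1\}^n}\mathit{link}(N_c^M).$$
It has $O(n)$ variables, and its only predicate is $\mathit{dsep}$.

**Theorem 2 (Exponential axioms).** *The formula $\varphi_n$ is valid. Every eager derivation of it uses a non-structural axiom of breadth at least $2^n$. This holds even if the derivation uses additional variables and arbitrary causal and distribution atoms.*

A formula on $N$ variables has breadth at most $2^N$, so the exponent has the best possible order. By Theorem 1, the same formula follows from (S1), (S2), tautologies and axioms with at most six atoms once lazy rank $1$ is permitted.

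A *schema* is a fixed arrangement of connectives, operators, atoms and formula letters. Its tuples and terms may be subject to any side conditions, and its formula letters range over all formulas of the fragment.

**Corollary 1 (No finite eager system).** *No finite set of sound eager schemas, together with all structural axioms, derives every valid eager formula about $\mathit{dsep}$ by modus ponens and necessitation.*

**The Size of Requirements.** Now consider
$$\lambda_n:=\Theta_n\wedge\bigwedge_{i=1}^n\big(E_W(e_{i-1},p_i^0)\vee E_W(e_{i-1},p_i^1)\big).$$
It has lazy rank $1$, and it has $O(n)$ variables and $O(n)$ occurrences of atoms.

**Theorem 3 (Exponential succinctness).** *Over all worlds, $\lambda_n$ is equivalent to an eager graphical formula with $2^n+O(n)$ occurrences of atoms. Every eager StaCL formula equivalent to $\lambda_n$ has breadth at least $2^n$.*

See Appendix C for the proofs.

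## 7 Conclusion

We showed that the graphical fragment of StaCL has a finite complete axiomatization, and that removing lazy interventions forces exponentially large axioms and requirements. Lazy rank $1$ already avoids both costs for our examples. The lower bounds rely on soundness in the presence of hidden variables. The completeness theorem does not cover the parent predicate or distribution atoms.

## Appendix

We use two standard descriptions of $d$-separation for distinct $x,y\notin Z$.

- *Walks* [14, 16]. A walk may repeat nodes and arrows. It is *$Z$-open* if each inner occurrence of a node is a collider exactly when the node belongs to $Z$. Then $C(x,y|Z)$ holds iff there is a $Z$-open walk from $x$ to $y$. By passing to a subwalk, we always assume that $x$ and $y$ occur only at its ends.
- *Moralization* [9]. Restrict the diagram to $Zxy$ and its ancestors, join any two parents of a common child, and forget directions. Then $C(x,y|Z)$ holds iff this graph has a path from $x$ to $y$ avoiding $Z$.

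## A Proof of Theorem 1

### A.1 Soundness

Deletions of arrows commute and are idempotent, and they turn diagrams into diagrams. This justifies (S1), (S2) and necessitation. Modus ponens preserves validity because missing variables can be added as isolated nodes. Axioms (T1)–(T3) and (A1)–(A3) follow from the definitions. For (A4), a directed path from $x$ to $y$ either avoids $v$, or splits at $v$ into a part avoiding $y$ and a part with no arrow into $v$.

**(Lazy) and (Del).** An open walk uses no arrow out of a conditioning variable, which gives the first part of (Lazy). Both $\lceil v\rceil C(x,y|Zv)$ and $\lfloor v\rfloor C(x,y|Z)$ say that some $Z$-open walk avoids $v$. Indeed, in the former, an occurrence of $v$ must be a collider and cannot be one. In the latter, it must be a non-collider and cannot be one. This gives the second part. Every node on a $Z$-open walk belongs to $Zxy$ or is an ancestor of it, which gives (Del).

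**(Mor).** Under the premise, all four $d$-separation atoms refer to the same moral graph. A path in it from $x$ to $y$ avoiding $Z$ either avoids $v$, or splits at $v$ into a part avoiding $y$ and a part avoiding $x$. The converse follows by concatenation.

**(Col1).** A $Zv$-open walk that avoids $v$ witnesses the first disjunct. Otherwise, consider its segment up to the first occurrence of $v$ and its segment from the last occurrence. Both are $Z$-open and have an arrowhead at $v$, and they avoid $y$ and $x$, respectively. They witness the second disjunct. Conversely, two such walks concatenate to a $Zv$-open walk with a collider at $v$.

**(Col2).** Apply (Col1) after $\lfloor y\rfloor$, and remove $\lfloor y\rfloor$ from the first conjunct by (Lazy). It remains to show, under $\mathit{nanc}(v,Z)$, that
$$\lceil x\rceil\lfloor vy\rfloor C(v,y|Zx)\leftrightarrow\lceil x\rceil B(v,y|Zx).$$
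The left side implies the right because restoring arrows preserves open walks.

The right side gives $Z$-open walks $\pi_1,\pi_2$ between $v$ and $y$ that avoid $x$, where $\pi_1$ has an arrowhead at $v$ and $\pi_2$ has one at $y$. If $\pi_2$ also has an arrowhead at $v$, we are done. Otherwise, the first collider on $\pi_2$ would be a descendant of $v$ in $Z$, so $\pi_2$ is directed from $v$ to $y$. Hence $y$ is an ancestor of neither $Z$ nor $v$. The walk $\pi_1$ therefore cannot leave $y$ along an outgoing arrow, and it has arrowheads at both ends.

**(E0)–(E2) and (Iso).** After $\lceil Z\rceil$, the $Z$-open walks are the collider-free walks avoiding $Z$. Such a walk is of one of three kinds:

1. directed from $x$ to $y$;
2. directed from $y$ to $x$;
3. with arrowheads at both ends.

The operator $\lfloor x\rfloor$ destroys exactly the first kind, and $\lfloor y\rfloor$ exactly the second. By acyclicity, these two kinds do not coexist. Consequently:

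> $(*)$ The formula $\lceil Z\rceil B(x,y|Z)$ holds iff some collider-free walk between $x$ and $y$ avoids $Z$ and has arrowheads at both ends.

Axioms (E0)–(E2) follow. Finally, $x$ is isolated after $\lceil x\rceil\lfloor x\rfloor$, which gives (Iso).

### A.2 Completeness

Let $\varphi$ be a valid graphical formula with variable set $U$. Put $k=1$ if its lazy rank is at most $1$, and $k=|U|$ otherwise.

A *normal atom* is a formula $\lceil I\rceil\lfloor L\rfloor\chi$, where $\chi$ is a graphical atom over $U$, $\ I,L\subseteq U$ and $|L|\le k$. By (S1) and (S2), each graphical formula over $U$ of lazy rank at most $k$ is provably equivalent to a Boolean combination of normal atoms. These derivations stay within lazy rank $k$. We identify each formula with this normal form.

Let $\Delta$ be the finite set of formulas $\lceil I\rceil\lfloor L\rfloor\psi$ over $U$ of lazy rank at most $k$, where $\psi$ is an instance of one of the schemas from (T1) to (Iso). Its members are derivable by necessitation. We show that every truth assignment $\nu$ to normal atoms that satisfies $\Delta$ is realized by a diagram. Then $\bigwedge\Delta\to\varphi$ is a tautology, which proves both claims of the theorem.

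**The Diagram.** For distinct $x,y\in U$, draw $x\to y$ iff $\nu$ satisfies $\lceil U\setminus y\rceil A(x,y)$. Give $x,y$ a new parentless common parent iff $\nu$ satisfies $E_U(x,y)$, a condition that is symmetric by (T1). Call the result $G$.

By (A1), the arrows within $U$ are contained in a strict partial order, so $G$ is acyclic. By construction and $(*)$, $G$ and $\nu$ agree on all formulas $\lceil U\setminus y\rceil A(x,y)$ and $E_U(x,y)$. By soundness, $G$ satisfies $\Delta$. It thus suffices to show that $\Delta$ determines every normal atom from these formulas.

**Ancestors.** Consider $\lceil I\rceil\lfloor L\rfloor A(x,y)$. By (A3), we may assume $L=\emptyset$. We use induction on $|U\setminus I|$. If $y\in I$, the atom is false by (A2). If $I=U\setminus y$, we already have agreement. Otherwise, choose $v\in U\setminus Iy$. Apply (A2) if $v=x$, and (A4) if not. This expresses the atom by atoms with larger $I$. By (T2) and (T3), $G$ and $\nu$ now agree on all normal atoms with $\mathit{nanc}$ or $\mathit{allnanc}$.

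**$d$-Separation.** By (T1), it suffices to treat $\lceil I\rceil\lfloor L\rfloor C(x,y|Z)$, and we may exchange $x$ and $y$. We use induction on the lexicographically ordered triple
$$\big(\,|U\setminus(I\cap Z)|,\ \ |U\setminus Z|,\ \ |L|\,\big).$$
We take the first applicable case.

1. *Some $v\in L$ differs from $x$ and $y$.* Apply (Lazy). If $v\in Z$, only the third component changes, and it decreases. Otherwise, the first component decreases.
2. *Some $v\in U$ lies outside $Zxy$.* Since $G$ and $\nu$ agree on $\lceil I\rceil\lfloor L\rfloor\mathit{nanc}(v,Zxy)$, the same one of (Del) and (Mor) applies to both. Axiom (Del) decreases the first component. Axiom (Mor) does not increase the first and decreases the second.
3. *$Z=U\setminus xy$ and $Z\not\subseteq I$.* Choose the last $v\in Z\setminus I$ in a topological order of $G$. Members of $I$ have no parents after $\lceil I\rceil$, so $\lceil I\rceil\mathit{nanc}(v,Z\setminus v)$ holds in $G$, and hence under $\nu$. If $|L|=1$, apply (Col2) under $\lceil I\rceil$. Otherwise, apply (Col1) under $\lceil I\rceil\lfloor L\rfloor$. In each resulting atom, $I\cap Z$ has gained one of $v,y,x$ and lost nothing.
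4. *$Z=U\setminus xy\subseteq I$.* The formula $\lceil I\rceil B(x,y|Z)$ is $E_U(x,y)$ if $I=Z$, and is false by (Iso) otherwise. Now (E1) determines the atoms with $|L|=1$, (E0) the atom with $L=\emptyset$, and (E2) the atom with $|L|=2$.

When $k=1$, the case $|L|=2$ does not arise, and every axiom instance used above has lazy rank at most $1$ together with its prefix. So all the instances used belong to $\Delta$. Hence $G$ realizes $\nu$. ∎

## B Proofs for the Construction

### B.1 Proof of Proposition 1

Take a $V$-open walk from $s$ to $t$ after $\lceil V\setminus S\rceil$. Its colliders are exactly its occurrences of members of $V$. They have incoming arrows, so they lie in $S$. Cut the walk at these occurrences. Each piece with distinct ends witnesses an edge of $H(G)$, so $S$ links $H(G)$.

Conversely, take a path from $s$ to $t$ through $S$ in $H(G)$, and concatenate witnesses for its edges. The result is $V$-open. It contains no node of $V\setminus S$, so it survives the intervention.

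The claim about $E_W$ is $(*)$ with $Z=W\setminus xy$. ∎

### B.2 Proof of Proposition 2

The hidden variables have no parents, so ancestry among the mentioned variables is independent of $H$. This covers $\mathit{nanc}$ and $\mathit{allnanc}$. If $Y$ meets $W\setminus I$, it has a hidden parent and $\mathit{pa}(X,Y)$ is false. Otherwise, $Y$ has no parents and $\mathit{pa}(X,Y)$ holds iff $X=\emptyset$.

For $\mathit{dsep}$, it suffices to consider $\lceil I\rceil C(x,y|Z)$ with $x,y\in W$, since the other mentioned variables are isolated.

Suppose first that $x<y$. If $y\notin I$, the arrow $x\to y$ connects them. If $y\in I$, an open walk from $y$ starts with an outgoing arrow and cannot be directed all the way to $x$. Its first collider is then some $z\in(Z\cap W)\setminus I$ with $z>y$. Conversely, any such $z$ gives the open walk $x\to z\leftarrow y$. This criterion does not involve $H$.

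The remaining case is $\{x,y\}=\{s,t\}$. If $s$ or $t$ lies in $I$, that variable is isolated. Otherwise, any $v\in V\setminus Z$ gives the open walk $s\leftarrow v\to t$. If there is no such $v$, the formula has the truth value of $\mathit{link}(V\setminus I)$, and Proposition 1 applies. ∎

### B.3 Proof of Proposition 3

Let $j\in\{0,\dots,n\}$ be largest such that $S$ meets both $\{l_i^0,l_i^1\}$ and $\{r_i^0,r_i^1\}$ for all $1\le i\le j$. In $K_\bot[S]$, the left-chain vertices of these levels are connected to $l_0$, and the right-chain vertices to $r_0$.

Since $l_0$ and $r_0$ are not connected in $K_\bot[S]$, the set $S$ cannot contain both $l_i^b$ and $r_i^{1-b}$ for $i\le j$. Thus its chain vertices at level $i$ are exactly $l_i^{c_i}$ and $r_i^{c_i}$, for one bit $c_i$. Their common neighbour $p_i^{1-c_i}$ is not in $S$, for the same reason.

Suppose that $j<n$. Then $S$ misses level $j+1$ of one chain, say the left one. The set $\{l_0,l_1^{c_1},\dots,l_j^{c_j}\}$ is then a whole component of $K_a[S]$, which contradicts the hypothesis.

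Hence $j=n$ and $S\subseteq N_c$. The graph $K_a[N_c]$ is the path $K_c[N_c]$ with the edge $e_{i-1}p_i^{c_i}$ removed whenever $a_i\ne c_i$. Its ends are connected within $S$ only if $c=a$ and $S=N_c$. ∎

### B.4 Proof of Proposition 4

The neighbours of $s$ are the $\alpha_P$, and those of $t$ are the $\beta_P$. A set $S\subseteq V$ with no vertex of one of these kinds does not link the graph. A set containing $\alpha_P$ and $\beta_Q$ with $P\neq Q$ does.

In the remaining case, $S=S_1^P$ for a single probe $P$ and some $S_1\subseteq V_1$. If $S_1\not\subseteq R_P$, then $\alpha_P$ and $\beta_P$ have a common neighbour in $S$, and $S$ links the graph. If $S_1\subseteq R_P$, then $S$ links the graph iff the two ends of the path of $P$ lie in $S_1$ and are connected in $K_a[S_1]$.

For $P\ne M$, this last condition is $T_P\subseteq S_1$, whatever the index. For edge and choice probes, this is because the region is the path itself. For a gap probe, it is because $x,m,y$ is the only passage between $X$ and $Y$ within the region. For $P=M$, Proposition 3 applies. This proves the first two claims, and (a)–(d) follow from the same description and Proposition 1. ∎

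### B.5 Proof of Proposition 5

Let $H=H(G)$. We use Proposition 1 throughout. If $\mathit{min}(S)$ holds, a shortest path from $s$ to $t$ through $S$ uses all of $S$. Hence $H[S\cup\{s,t\}]$ is a chordless path from $s$ to $t$.

**Public Edges.** By (a), each $\alpha_P$ and each $\beta_P$ is adjacent to $s$ or $t$. On the chordless path given by (b), the vertices $\alpha_P$ and $\beta_P$ must therefore be the first and last inner vertices, in some order. So $T_P$ induces a path in $H$, and none of its vertices is adjacent to $s$ or $t$.

The edge probes now show that $H$ contains every public edge and that no vertex of $V_1$ is adjacent to $s$ or $t$. For the main probe and the gap probes, the path induced by $T_P$ is consequently the one listed in the table.

**Non-Edges.** Consider a gap $(X,Y)$ with probe $P$ and path $x,m,y$. One of $x,y$ is joined to $s$, and the other to $t$, through $\alpha_P$ and $\beta_P$. The sets $X$ and $Y$ are connected by public edges, so an edge between them would contradict (c). Hence $H[V_0]$ consists of the public edges and some of the secret pairs.

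**The Main Probe.** Write $\{\alpha_M,\beta_M\}=\{\gamma,\delta\}$, where $\gamma$ is next to $l_0$ and $\delta$ is next to $r_0$ on the path given by (b). The set $V_0\setminus l_0$ contains $r_0$ and is connected by public edges. By (d), it therefore contains no neighbour of $\gamma$. Likewise, $V_0\setminus r_0$ contains no neighbour of $\delta$. The path in (b) is chordless, so there are no further edges among $s,t,\gamma,\delta$.

It follows that $N_c^M$ links $H$ iff $l_0$ and $r_0$ are connected in $H[N_c]$. The graph $H[N_c]$ is the path $K_c[N_c]$ with some of its secret edges possibly missing. Its ends are connected iff $H$ has all the edges $e_{i-1}p_i^{c_i}$. This is the first claim.

**The Choice Probes.** Under $\Theta_n^+$, the set $\{e_{i-1},p_i^0,p_i^1\}$ induces a path. So $e_{i-1}$ is adjacent to $p_i^0$ or $p_i^1$, which is the second claim. ∎

## C Proofs of the Lower Bounds

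### C.1 From Diagrams to Worlds

Fix a finite set $F$ of eager formulas and one of the two families of graphs. For each index $a$, build a world $w_a$ with diagram $G(H_a)$ or $G(H_a^+)$, as appropriate. Choose its hidden variables, and the function symbols that generate its variables, outside $F$. Interpret the function generating $x$ so that it ignores its arguments and returns an independent random value $\varepsilon_x$, the same for all $a$. Interpret the remaining symbols identically in all these worlds.

After any eager interventions, each variable $x$ of $F$ has either the value $\varepsilon_x$ or the constant assigned to it. Hence every prefixed distribution atom over the symbols of $F$ has the same truth value in all $w_a$. This also covers the symbols of [7] that name distributions of variables. Propositions 2 and 4 now give:

> $(**)$ Consider a prefixed atom over the symbols of $F$, with target $I$. If $V\setminus I=N_c^M$ for some $c$, it has the same truth value in all $w_a$ with $a\neq c$. Otherwise, it has the same truth value in all $w_a$.

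### C.2 Proof of Theorem 2

Suppose that $\Theta_n^+$ holds in a diagram. By Proposition 5, we can choose bits $c_i$ such that $E_W(e_{i-1},p_i^{c_i})$ holds for all $i$, and then $\mathit{link}(N_c^M)$ holds. So $\varphi_n$ is valid.

Let $F$ be the set of formulas in an eager derivation of $\varphi_n$, and use the family $(H_a^+)$. Define a truth assignment $\nu_*$ by giving each prefixed atom the common value in $(**)$. The formula $\Theta_n^+$ is a conjunction of literals that hold in every $w_a$, so it is true under $\nu_*$. By Proposition 4, every $\mathit{link}(N_c^M)$ is false under $\nu_*$. Thus $\nu_*$ falsifies $\varphi_n$.

Call an eager formula $\psi$ over the symbols of $F$ *safe* if $\nu_*$ satisfies $\sigma\psi$ for every finite sequence $\sigma$ of eager operators from $F$, including the empty sequence. Structural axioms are safe, and modus ponens and necessitation preserve safety.

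We claim that every valid $\psi$ of breadth less than $2^n$ is safe. The formula $\sigma\psi$ is valid, and its breadth is at most that of $\psi$. The $2^n$ sets $N_a^M$ are distinct, so for some $a$, no target $I$ of $\sigma\psi$ satisfies $V\setminus I=N_a^M$. By $(**)$, $\nu_*$ agrees with $w_a$ on every prefixed atom of $\sigma\psi$. Since $w_a$ satisfies $\sigma\psi$, so does $\nu_*$.

As $\varphi_n$ is not safe, its derivation uses an axiom that is not safe. That axiom is non-structural and has breadth at least $2^n$. ∎

### C.3 Proof of Corollary 1

Suppose that each schema has at most $q$ occurrences of atoms and formula letters. Choose $n$ with $2^n>q+q^3$, and suppose that $\varphi_n$ is derivable. By the preceding proof, $\nu_*$ falsifies $\sigma\psi$ for some prefix $\sigma$ and some instance $\psi$ of a schema.

In $\sigma\psi$, the formula letters of the schema occur under at most $q$ prefixes $\sigma_1,\sigma_2,\dots$. Whenever a substituted formula has different $\nu_*$-values under $\sigma_i$ and $\sigma_j$, so does one of its prefixed atoms. Select one such prefixed atom for each pair $(i,j)$ for which this happens.

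Across the prefixes $\sigma_i$, the value of each substituted formula is a function of the values of the at most $q^2$ selected prefixed atoms. Replace each substituted formula by a corresponding Boolean combination of them. This gives an instance $\psi'$ of the same schema, of breadth at most $q+q^3$, such that $\nu_*$ falsifies $\sigma\psi'$. But $\psi'$ is valid and has breadth less than $2^n$, so it is safe. This is a contradiction. ∎

### C.4 Proof of Theorem 3

By Proposition 5 and distributivity, $\lambda_n$ is equivalent to
$$\Theta_n\wedge\bigvee_{c\in\{0,1\}^n}\mathit{link}(N_c^M),$$
which is eager and has $2^n+O(n)$ occurrences of atoms.

Let $\chi$ be any eager formula equivalent to $\lambda_n$. Let $F$ consist of $\chi$ and the displayed formula, and use the family $(H_a)$, including the index $\bot$. By Proposition 4, $\chi$ is false in $w_\bot$ and true in $w_a$ for every $a\in\{0,1\}^n$. So for each such $a$, some prefixed atom of $\chi$ distinguishes $w_a$ from $w_\bot$. By $(**)$, its target $I$ satisfies $V\setminus I=N_a^M$. These $2^n$ targets are distinct. ∎
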